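# BASIL: An Efficient Estimator for a Right-Censored Covariate under Arbitrary Outcome-Dependent Censoring

Claude

*Autonomous unpublished manuscript*

## Abstract

Trials in early Huntington disease are planned from estimates of how an outcome changes with the time to a disease stage. That time is often right-censored, and study exit may depend on the outcome. The SPYCE estimator of Han, Ma, Marder and Garcia (2026) attains the semiparametric efficiency bound in this setting without parametric nuisance models. Its guarantee requires event and exit times to have the same support. With a continuous outcome and $d$ continuous baseline covariates, it also requires more than $3(d+1)/2$ derivatives of both conditional distributions. We prove that the bound can be attained with no model, smoothness, positivity or common-support condition for the censoring distribution. We assume that the outcome and event-time densities are bounded above and below, and that the event-time density has more than $d/2$ derivatives in the baseline covariates. Our estimator, BASIL, is then efficient whenever the regression parameter and its efficient score are identified and the information is nonsingular. This covers studies that close early, where the integral equation for the efficient score may have no solution. We also prove that $d/2$ cannot be lowered.

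## 1 Introduction

A trial that aims to slow Huntington disease before Stage 1 needs an endpoint that changes quickly as that stage approaches. Rates of change are estimated from observational cohorts, in which many participants leave before reaching Stage 1. Some leave because they are doing poorly, and others leave because the study closes. How much must be assumed about study exit to estimate these rates as precisely as the data allow?

Write $Y$ for the outcome, $X$ for the time to the event, $C$ for the time to exit and $Z$ for the baseline covariates. We observe $O=(Y,W,\Delta,Z)$, where $W=\min(X,C)$ and $\Delta=I(X\le C)$, and we assume that $C$ and $X$ are independent given $(Y,Z)$. Let $f_\beta(x,y,z)$ be a parametric density for $Y$ given $(X,Z)$, and let $\eta(x,z)$ be the unknown density of $X$ given $Z$. Apart from factors free of $(\beta,\eta)$, the likelihood is
$$
\{f_\beta(W,Y,Z)\eta(W,Z)\}^{\Delta}\Big\{\int_{x>W} f_\beta(x,Y,Z)\eta(x,Z)\,dx\Big\}^{1-\Delta}. \tag{1}
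$$

Most estimators of $\beta$ restrict one of the nuisance distributions. Parametric maximum likelihood needs a correct model for $\eta$ (Atem and Matsouaka, 2017), and inverse probability weighting needs one for the censoring (Matsouaka and Atem, 2020). The robust estimators of Lee et al. (2026) and Zhang et al. (2025) exclude dependence of $C$ on $Y$ given $(X,Z)$. The missing-covariate theory of Robins, Rotnitzky and Zhao (1994) bounds the probability of a complete observation away from zero. In a related problem, Toloba, Langohr and Gómez Melis (2026) estimate the distribution of an interval-censored covariate by nonparametric maximum likelihood.

The strongest result we know for model (1) is Theorem 3(iii) of Han et al. (2026). It states that SPYCE is efficient when both nuisance distributions are estimated by kernel smoothing. Three requirements limit its scope. First, $X$ and $C$ must have the same conditional support, which fails if the study closes while events can still occur. Second, its bandwidth condition (N2′) and smoothness condition (N5) call for more than $3d_*/2$ derivatives in $(y,z)$, where $d_*$ counts the continuous coordinates of $(Y,Z)$. Third, its proof treats reciprocal survival functions as bounded and uses a bounded inverse of an integral operator. Both steps rely on enough participants remaining under observation at late times.

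We introduce BASIL (BAlanced Sequential Instrument Learning), which reaches the same bound without these three requirements and never estimates the censoring distribution. Theorem 1 proves its efficiency when $\eta$ has smoothness above $d/2$ in $z$, and Theorem 2 shows that this exponent is sharp. The construction starts from an estimating function that is exactly linear in $\eta$. Its weights are learned in one pass through the data, so that the error in a preliminary estimate of $\eta$ cancels. That estimate needs no rate of convergence, which matters because estimating $\eta$ beyond the end of follow-up is ill-posed.

Several ingredients come from earlier work. Hirshberg and Wager (2021) showed that balancing over a function class removes smoothness conditions on the weights when estimating linear functionals of a regression, and Pham et al. (2023) used this idea for survival curves. Bennett et al. (2022) treat ill-posed linear moment equations under a range condition on the target. Recursively built predictable weights appear in Deshpande et al. (2018), and the balance produced by online gradient steps is studied by Angelopoulos, Jordan and Tibshirani (2025). Our contribution is a linear formulation of model (1), a stability bound for it that holds under every censoring law, and a step-size rule that gives exact efficiency even when no least favorable direction exists.

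## 2 BASIL: an Estimator without a Censoring Model

### 2.1 Model Framework and Identifiability

After a known increasing transformation of time, $X$ takes values in $[0,1)$. The variables $Y$ and $Z$ take values in standard Borel spaces. The law of $C$ given $(Y,Z)$ is any Markov kernel on $[0,\infty]$.

We first describe the space used for $\eta$. Let $\omega(dx)=dx/(1-x)$. Let $\mathcal X$ consist of the functions $h=k-\int_0^1k\,dx$ with $k\in L_2(\omega)$, normed by $\|h\|_{\mathcal X}=\|k\|_{L_2(\omega)}$. It contains every bounded measurable function with integral zero that is Hölder continuous, of any order, at the single point $x=1$.

Let $\mathcal H_Z$ be a separable reproducing kernel Hilbert space that is dense in $L_2(P_Z)$ and has a measurable kernel bounded by one. Put $\mathcal H=\mathcal X\otimes\mathcal H_Z$, so that $\sup_z\|h(\cdot,z)\|_{\mathcal X}\le\|h\|$. For $Z\in[0,1]^d$ we may take a Sobolev space of any order $s>d/2$, whatever the law of $Z$. For finitely valued $Z$ we take all functions of $z$. Define
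$$
\kappa(\eta)=\sup_z\operatorname*{ess\,sup}_x\max\{\eta(x,z),1/\eta(x,z)\},\qquad
\mathcal E=\{\eta>0:\eta-1\in\mathcal H,\ \kappa(\eta)<\infty\}.
$$

**(C1)** The true value $\beta_0$ is interior to a compact convex set $\Omega\subset\mathbb R^p$. The densities $f_\beta$ are taken with respect to a probability measure $\nu$ and are twice continuously differentiable in $\beta$. The functions $f_\beta$, $1/f_\beta$ and these derivatives are uniformly bounded.

**(C2)** The true density $\eta_0$ belongs to $\mathcal E$.

None of the bounds needs to be known. With bounded regressors, (C1) covers logistic and probit regression, truncated normal outcomes and linear regression with Student $t$ errors of fixed degrees of freedom.

Write $f=f_{\beta_0}$, $q=f\eta_0$ and $\partial_j=\partial/\partial\beta_j$. For a function $g(x,y,z)$, set
$$
\bar g(t,y,z)=\frac1{1-t}\int_t^1g(x,y,z)\,dx,\qquad
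\mathcal Dg=E\Big\{\frac gq(X,Y,Z)\,\Big|\,O\Big\}=\Delta\frac gq(W)+(1-\Delta)\frac{\bar g}{\bar q}(W).
$$
Suppressed arguments are always $(Y,Z)$. The observed-data likelihood ratio of $(\beta,\eta)$ is $\mathcal D(f_\beta\eta)$, and the score for $\beta_j$ is $\mathcal D(\eta_0\partial_jf)$.

The space $\mathcal H$ is dense among the functions in $L_2(dx\times P_Z)$ with zero integral in $x$. Hence the tangent space $\Lambda_1$ for an unrestricted $\eta$ is the closure of $\{\mathcal D(fh):h\in\mathcal H\}$. Scores for the censoring law and the law of $Z$ are orthogonal to $\Lambda_1$ and to the score for $\beta$ (van der Vaart, 1998, Section 25.5.3). The efficient score $S_{\rm eff}$ is therefore the residual of the score for $\beta$ after projection on $\Lambda_1$, as in Han et al. (2026, Proposition 2). Put $\mathcal I=E(S_{\rm eff}^{\otimes2})$.

**(C3)** (a) If $(\beta,\eta)\in\Omega\times\mathcal E$ and $\mathcal D(f_\beta\eta)=1$ almost surely, then $\beta=\beta_0$. (b) If $h\in\mathcal H$ and $\mathcal D(fh)=0$, then $\mathcal D(h\,\partial_jf)\in\Lambda_1$ for all $j$. (c) $\mathcal I$ is nonsingular.

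Parts (a) and (c) are needed for an efficiency statement to make sense. Part (b) says that a change in $\eta_0$ that is invisible in the data does not alter the efficient score. We do not require $\eta_0$ itself to be identified.

**Proposition 1 (Identifiability).** *Under (C1) and (C2), Condition (C3) holds in each of the following cases.*

*(i) $P(C\ge x\mid Y,Z)>0$ almost surely for every $x<1$, and without censoring $\beta_0$ is identified and has nonsingular Fisher information.*

*(ii) Given $(X,Z)$, the outcome is $\mathrm{Normal}\{\alpha^{\rm T}\phi(Z)+X\gamma^{\rm T}\phi(Z),\sigma^2\}$ truncated to a bounded interval, with $\phi$ bounded and $\beta=(\alpha,\gamma,\sigma)$. The slope $\gamma_0^{\rm T}\phi(Z)$ is almost surely nonzero, and $E[\Delta\{\phi(Z),W\phi(Z)\}^{\otimes2}]$ is nonsingular.*

Section A.1 gives the proof. Case (i) includes common support. In case (ii), the only demand on the censoring is that the regressors of uncensored participants are not collinear. Follow-up may stop at an early, outcome-dependent time, and some groups may never be followed at all.

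**Remark 1 (The Integral Equation Can Have No Solution).** In case (ii), take $\phi=1$, $\eta_0=1$, $C=1/2$ and no baseline covariates. Since $E(S_{\rm eff}\mid X)=0$, completeness of the outcome family gives $S_{\rm eff}=0$ when $\Delta=0$. If the projection of the intercept score were $\mathcal D(fh)$ for an integrable $h$, then $\int_{1/2}^1fh\,dx=\{f(1,y)-f(1/2,y)\}/\gamma_0$ for almost every $y$. By uniqueness of Laplace transforms, this would equate an absolutely continuous measure with two point masses. Thus the function on which SPYCE is built does not exist, although $\mathcal I$ is nonsingular.

### 2.2 Building Blocks of BASIL

Given $(Y,Z)$, the cumulative hazard of $X$ satisfies $d\Gamma=(q/\bar q)\,d\omega$. Multiplying the counting-process residual by $\bar q$ clears the denominator and leaves an expression linear in $q$. Yang and Prentice (1999) use a similar device in the proportional odds model. For a pair of weight functions $\psi=\{b(y,z),v(t,y,z)\}$, which we call an *instrument*, define
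$$
m(O;\psi,g)=\int\{b(Y,Z)-b(y,Z)\}\bar g(0,y,Z)\,\nu(dy)+\Delta\,(v\bar g)(W)-\int_0^Wvg\,d\omega. \tag{2}
$$
This is linear in each of $\psi$ and $g$, and it does not involve the censoring law.

Let $\mathcal V$ be the Hilbert space of instruments with $\|\psi\|^2=E(b^2)+E\{\Delta(v\bar q)^2(W)\}<\infty$. Let $\mathcal G$ consist of the functions with $|g(x,y,z)|\le c+k(x,z)$, where $c\ge0$ and $c+\sup_z\|k(\cdot,z)\|_{L_2(\omega)}<\infty$. The infimum of this last quantity is $\|g\|_{\mathcal G}$. For a function $r(x,y,z)$ bounded above and away from zero, define the instrument
$$
V_rg=\Big\{\frac{\bar g}{\bar r}(0,y,z),\ \frac1{\bar r}\Big(\frac gr-\frac{\bar g}{\bar r}\Big)(t,y,z)\Big\}. \tag{3}
$$
This rescales the hazard representation of a score (Ritov and Wellner, 1988; Efron and Johnstone, 1990).

**Proposition 2 (Linear Moments and Efficient Score).** *Assume (C1) and (C2), and let $\psi\in\mathcal V$ and $g\in\mathcal G$.*

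*(i) $E\,m(O;\psi,q)=0$. If $\iint g\,dx\,d\nu=0$ for all $z$, then $E\,m(O;\psi,g)=-\langle\psi,V_qg\rangle$.*

*(ii) Define $A:\mathcal H\to\mathcal V$ by $Ah=V_q(fh)$. Let $\psi_j^*$ be the component of $V_q(\eta_0\partial_jf)$ orthogonal to the range of $A$. Then $m(O;\psi_j^*,q)=S_{{\rm eff},j}$ and $\langle\psi_j^*,V_qg\rangle=E(S_{{\rm eff},j}\,\mathcal Dg)$.*

Section A.2 gives the proof. Efficient estimation thus reduces to learning $\psi_j^*$ while keeping the sum of the moments insensitive to $\eta$. We measure the size of an instrument at one observation by the computable quantity
$$
N(O,\psi)=|b(Y,Z)|+\|b(\cdot,Z)\|_{L_2(\nu)}+\Delta|v(W)|+\int_0^W|v|\,d\omega+\Big(\int_0^Wv^2d\omega\Big)^{1/2}.
$$

### 2.3 BASIL and Sequential Balancing

From an independent and identically distributed sample, set aside $n_0$ observations and call the others $O_1,\dots,O_n$. Any split with $n_0\to\infty$ and $n_0/n\to0$ is allowed.

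**Step 1 (preliminary estimate).** Let $\psi^{(1)},\psi^{(2)},\dots$ list the instruments $(I_B,0)$ and $(0,I_{B'})$, where $B$ and $B'$ range over countable algebras generating the Borel sets. With $\mathbb P_{n_0}$ the average over the reserved observations, put
$$
D_n(\beta,\eta)=\sum_k2^{-k}|\mathbb P_{n_0}m(O;\psi^{(k)},f_\beta\eta)|,\qquad
R_n(\beta,\eta)=n_0^{1/4}D_n(\beta,\eta)+\|\eta-1\|^2+\kappa(\eta).
$$
Let $(\tilde\beta,\tilde\eta)$ minimize $R_n$ over $\Omega\times\mathcal E$ to within $1/n_0$, and let $\rho_n(\beta)=\inf_\eta R_n(\beta,\eta)$. A countable dense subset of $\{(\beta,\eta,t):t\ge\kappa(\eta)\}$ provides a measurable choice.

**Step 2 (balancing).** Fix a candidate $\beta$ and a coordinate $j$, and put $r=f_\beta\tilde\eta$. Starting from $M_0=0\in\mathcal H$ and $U_0=0$, compute for $i=1,\dots,n$
$$
\begin{aligned}
&a_i=(U_{i-1}^+)^2M_{i-1},\qquad \psi_i=V_r(\tilde\eta\,\partial_jf_\beta-f_\beta a_i),\\
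&\langle J_i,h\rangle=-m(O_i;\psi_i,f_\beta h)\quad\text{for all }h\in\mathcal H,\\
&M_i=M_{i-1}+J_i,\qquad U_i=U_{i-1}+n^{-1}\langle M_{i-1},J_i\rangle .
\end{aligned}\tag{4}
$$
Here $U^+=\max(U,0)$, and the second line defines $J_i\in\mathcal H$ by Riesz representation. The vector $M_i$ is the sensitivity of the first $i$ moments to $\eta$. It satisfies
$$
n^{-1}\|M_i\|^2=2U_i+n^{-1}\sum_{l\le i}\|J_l\|^2. \tag{5}
$$
So the step size $(U_i^+)^2$ is positive only when $M_i$ is larger than a sum of orthogonal increments would be. The difference $\|M_i\|^2-\sum_l\|J_l\|^2$ is also used as a potential in online learning (Foster, Rakhlin and Sridharan, 2018).

**Step 3 (selection and update).** Restore the index $j$ and define
$$
T_j(\beta)=\frac1n\sum_im(O_i;\psi_{ij},f_\beta\tilde\eta),\qquad
\hat{\mathcal I}_{jl}(\beta)=-\frac1n\sum_im(O_i;\psi_{ij},\tilde\eta\,\partial_lf_\beta).
$$
Also put $\mathcal N(\beta)=n^{-1}\sum_{i,j}N(O_i,\psi_{ij})^2$ and $\|M(\beta)\|^2=\sum_j\|M_{nj}\|^2$. Let $\check\beta$ minimize
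$$
Q(\beta)=\rho_n(\beta)+n^{1/2}|T(\beta)|+n^{-1/2}\|M(\beta)\|+\mathcal N(\beta)+\|\hat{\mathcal I}(\beta)^{-1}\|
$$
over the grid $\Omega\cap n^{-1/2}\mathbb Z^p$, with $Q=\infty$ where $\hat{\mathcal I}$ is singular. BASIL is
$$
\hat\beta=\check\beta+\hat{\mathcal I}(\check\beta)^{-1}T(\check\beta),
$$
with $\hat\beta=\tilde\beta$ if $Q$ is nowhere finite on the grid. The grid is Le Cam's discretization device (van der Vaart, 1998, Section 5.7).

## 3 Asymptotic Properties of BASIL

### 3.1 Efficiency under Arbitrary Censoring

**Theorem 1 (Efficiency without a Censoring Model).** *For every law of $C$ given $(Y,Z)$ and every law of $Z$ under which (C1)–(C3) hold,*
$$
n^{1/2}(\hat\beta-\beta_0)=\mathcal I^{-1}n^{-1/2}\sum_{i=1}^nS_{\rm eff}(O_i)+o_p(1)\ \xrightarrow{d}\ \mathrm{Normal}(0,\mathcal I^{-1}),
$$
*and $\hat{\mathcal I}(\check\beta)\to\mathcal I$ in probability.*

Section A.3 gives the proof. BASIL has the efficient influence function, so it is regular and semiparametrically efficient. Wald intervals based on $\hat{\mathcal I}(\check\beta)^{-1}/n$ are asymptotically valid. The reserved observations cost nothing in the limit.

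The limit is that of Theorem 3(iii) of Han et al. (2026). For a continuous outcome and one continuous baseline covariate, that theorem needs more than three derivatives of both nuisance distributions in $(y,z)$. Theorem 1 needs more than half a derivative of $\eta_0$ in $z$. For finitely valued $Z$, smoothness enters only through the condition at $x=1$.

**Remark 2 (What Is Assumed in Exchange).** The two sets of hypotheses are not nested. We assume a known range for $X$, two-sided bounds on $f_\beta$ and $\eta_0$, and the endpoint condition in $\mathcal X$. We also measure smoothness on the density of $X$ rather than on survival functions. Han et al. instead place two-sided bounds on the density of $(Y,Z)$ over a compact support.

**Remark 3 (Normal Outcomes).** Both sets of hypotheses exclude untruncated normal outcomes. For these, pool all outcomes outside a bounded interval into one category and reset $C$ to zero for those participants. The reduced data satisfy (C1), and the proof of Proposition 1(ii) applies unchanged under the same slope and rank conditions. BASIL is then asymptotically normal and efficient for the reduced data. This reduction is available because Theorem 1 needs no positivity.

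### 3.2 Necessity of the Smoothness Condition

Let $Y\in\{-1,1\}$, let $\nu$ be uniform, and put $\xi(x)=\operatorname{sign}(x-1/2)$. Consider
$$
f_\beta=1+\beta y\xi(x),\qquad\eta=1+\vartheta(z)\xi(x),\qquad C\mid y,z\sim\mathrm{Bernoulli}\{\pi(y,z)\}. \tag{6}
$$
Let $\Theta_s$ contain the triples $(\beta,\vartheta,\pi)$ such that $0<\beta<1/2$, $\vartheta$ lies in the Hölder space $C^s([0,1]^d)$ with $\sup|\vartheta|<1/2$, and $\pi$ is continuous with $\sup|\pi-1/2|<1/4$.

**Theorem 2 (Sharpness of $d/2$).** *There is a law of $Z$ with a bounded density on $[0,1]^d$ for which the following hold. If $s>d/2$, BASIL with a Sobolev space of order in $(d/2,s)$ is efficient at every point of $\Theta_s$. If $0<s<d/2$, no estimator is $n^{1/2}$-consistent for $\beta$ at every point of $\Theta_s$.*

Section A.4 gives the proof. The negative statement concerns fixed distributions, as Theorem 1 does. It holds even though every participant is uncensored with conditional probability at least $1/4$.

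## 4 Discussion

Within (C1) and (C2), study exit determines how much information the data hold about $\beta$, but attaining that information requires no knowledge of the exit process. A researcher need not model dropout or assume that follow-up spans all event times.

Theorem 1 holds at each fixed distribution, and we do not claim uniformity over censoring laws. We have not studied BASIL numerically. Its grid search is costly for large $p$, although the proof shows that $\check\beta$ may be replaced by any $n^{1/2}$-consistent estimator rounded to the grid. Full efficiency for untruncated normal outcomes, event-time densities that vanish, and the boundary case $s=d/2$ are not settled here.

# Supplementary Materials

## A Technical Proofs

The letters $c$ and $K$ denote positive constants that may change from line to line.

### A.1 Proof of Proposition 1

If $\mathcal Dg=0$, then $g(X,Y,Z)=0$ almost surely on $\{\Delta=1\}$. Conditioning on $(Y,Z)$ also gives $\int g(x,Y,Z)\,dx=0$. If $e^{\rm T}S_{\rm eff}=0$ for a vector $e$, the score in direction $e$ is an almost sure limit of variables $\mathcal D(fh_k)$. On $\{\Delta=1\}$ these equal $(h_k/\eta_0)(X,Z)$. Hence $e^{\rm T}\partial_\beta\log f$ coincides there with a function of $(X,Z)$.

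In case (i), $P(\Delta=1\mid X,Y,Z)>0$, so the statements on $\{\Delta=1\}$ hold almost surely. If $f_\beta\eta=q$, integrating over $y$ gives $\eta=\eta_0$, and then $\beta=\beta_0$. If $fh=0$, then $h=0$, which gives (b). A full-data score that is a function of $(X,Z)$ equals its conditional mean, which is zero. This gives (c).

In case (ii), $Y$ has a Lebesgue density given $(X,Z,\Delta=1)$. If $\mathcal D(f_\beta\eta)=1$, the quadratic polynomial $y\mapsto\log f_\beta-\log f$ is therefore constant for almost every uncensored $(X,Z)$. Its two leading coefficients give $\sigma=\sigma_0$ and equality of the regression functions. The rank condition then gives (a). The same argument applied to the quadratic polynomial $e^{\rm T}\partial_\beta\log f$ gives (c).

Finally, up to a positive factor, $\int fh\,dx$ is the Laplace transform of $h$ times a positive function of $(x,z)$, evaluated at $y\gamma_0^{\rm T}\phi(z)/\sigma_0^2$. If it vanishes on an interval of $y$, then $h(\cdot,z)=0$. This gives (b). ∎

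### A.2 Proof of Proposition 2

For $u(t,y,z)$ with $E\{\Delta u^2(W)\}<\infty$, put $\mathcal M(u)=\Delta u(W)-\int_0^Wu\,d\Gamma$. Given $(Y,Z)$, censoring is independent and $\Gamma$ is continuous. The counting-process isometry (Fleming and Harrington, 1991, Chapter 2) states that
$$
E\{\mathcal M(u)\mid Y,Z\}=0,\qquad E\,\mathcal M(u)^2=E\{\Delta u^2(W)\}=E\int_0^Wu^2d\Gamma. \tag{A.1}
$$

**Lemma A.1.** *Let $g\in\mathcal G$, $h\in\mathcal H$ and $\psi\in\mathcal V$, and let $\varphi(x,y,z)$ be bounded.*

*(i) $\sup|\bar g|\le\|g\|_{\mathcal G}$, $\|\varphi h\|_{\mathcal G}\le2\|\varphi\|_\infty\|h\|$, and $\|V_rg\|\le K\|g\|_{\mathcal G}$, with $K$ depending only on the bounds for $r$ and $q$.*

*(ii) $|m(O;\psi,g)|\le N(O,\psi)\|g\|_{\mathcal G}$ and $E\,N(O,\psi)^2\le K\|\psi\|^2$.*

*(iii) $E\exp\{\lambda m(O;\psi,q)-K\lambda^2N(O,\psi)^2\}\le1$ for all real $\lambda$, with $K$ depending only on the bounds for $q$.*

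*Proof.* Cauchy–Schwarz gives $\int_t^1|k|\,dx\le(1-t)\|k\|_{L_2(\omega)}$, which proves the first two bounds in (i). The third follows because $E\{\Delta g^2(W)\}\le K\sup_{y,z}\int g^2dx$.

The first bound in (ii) follows term by term from (2). For the second, note that $\bar q$ and $d\Gamma/d\omega$ are bounded above and below, and that $\bar q(0,\cdot,z)$ is the density of $Y$ given $z$. Apply (A.1), using $\int_0^W|v|\,d\Gamma=\Delta|v(W)|-\mathcal M(|v|)$ for the fourth term of $N$.

Part (iii) adapts an argument of Delyon (2009). Put $\xi=\lambda\{b-E(b\mid Z)\}$ and $u=\lambda v\bar q$, so that $\lambda m(O;\psi,q)=\xi+\mathcal M(u)$. The variable
$$
\{1+(u+u^2)(W)\}^\Delta\exp\Big\{-\int_0^W(u+u^2)\,d\Gamma\Big\}
$$
is the likelihood ratio for the hazard $(1+u+u^2)\,d\Gamma$, so its mean given $(Y,Z)$ is at most one. Since $e^{t-t^2}\le1+t+t^2$ for all real $t$,
$$
E\Big[e^{\mathcal M(u)-\Delta u^2(W)-\int_0^Wu^2d\Gamma}\,\Big|\,Y,Z\Big]\le1,\qquad
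E\Big[e^{\xi-\xi^2-E(\xi^2\mid Z)}\,\Big|\,Z\Big]\le1.
$$
The four subtracted terms sum to at most $K\lambda^2N^2$. Iterated expectation gives (iii). ∎

We now prove the proposition. By (A.1), the map $\iota\psi=b(Y,Z)+\mathcal M(v\bar q)$ is an isometry from $\mathcal V$ into $L_2(P)$. Also $m(O;\psi,q)=\iota\psi-E(b\mid Z)$, which has mean zero.

If $\iint g\,dx\,d\nu=0$, the first term of (2) has mean $-E\{b\,(\bar g/\bar q)(0)\}$. By (A.1), the other two terms have total mean $E[\Delta\{v(\bar g-g\bar q/q)\}(W)]$. Their sum is $-\langle\psi,V_qg\rangle$, which proves (i).

The function $\varrho=\bar g/\bar q$ satisfies $d\varrho=-(g/q-\varrho)\,d\Gamma$. Hence
$$
\iota V_qg=\varrho(0)+\mathcal M(g/q-\varrho)=\varrho(W)+\Delta(g/q-\varrho)(W)=\mathcal Dg. \tag{A.2}
$$
So $\iota$ maps $V_q(\eta_0\partial_jf)$ to the score and the closure of the range of $A$ onto $\Lambda_1$. It follows that $\iota\psi_j^*=S_{{\rm eff},j}$. Since $E(S_{{\rm eff},j}\mid Z)=0$, both claims in (ii) follow. ∎

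### A.3 Proof of Theorem 1

#### A.3.1 Lemmas for the Preliminary Estimate

The next lemma replaces invertibility of the information operator.

**Lemma A.2.** *Let $r$ range over functions with fixed positive lower and upper bounds. If $\|r-q\|_{\mathcal G}$ is small enough, then for all $g\in\mathcal G$,*
$$
\|V_rg\|\le K\|V_qg\|,\qquad\langle V_rg,V_qg\rangle\ge c\|V_qg\|^2.
$$
*For fixed $g$, $V_rg\to V_qg$ as $\|r-q\|_{\mathcal G}\to0$.*

*Proof.* Write $V_qg=(b,v)$ and $\varrho=\bar g/\bar q$. From (3), $V_rg=(w_0b,\,w_1v+e)$, where
$$
w_0=\frac{\bar q}{\bar r}(0),\qquad w_1=\frac{q\bar q}{r\bar r},\qquad e=\frac{\bar g}{r\bar r}\Big(\frac q{\bar q}-\frac r{\bar r}\Big).
$$
The weights $w_0$ and $w_1$ are bounded above and below. If $\|r-q\|_{\mathcal G}<\epsilon$, then $|e|\le K|\varrho|(\epsilon+k)$ for some $k$ with $\sup_z\|k(\cdot,z)\|_{L_2(\omega)}\le\epsilon$. By (A.1),
$$
\|(0,e)\|^2\le K\epsilon^2E\{\Delta\varrho^2(W)\}+KE\int_0^1P(W>t\mid Y,Z)\,\varrho^2(t)\,k^2(t,Z)\,\omega(dt).
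$$
On $\{\Delta=1\}$ we have $\varrho(W)=\mathcal Dg-(v\bar q)(W)$. By (A.2), the first expectation is therefore at most $4\|V_qg\|^2$. Moreover $\varrho(t)=E(\mathcal Dg\mid W>t,Y,Z)$ whenever $P(W>t\mid Y,Z)>0$. Jensen's inequality gives
$$
P(W>t\mid Y,Z)\,\varrho^2(t)\le E\{(\mathcal Dg)^2\mid Y,Z\}.
$$
Thus $\|(0,e)\|\le K\epsilon\|V_qg\|$, and both inequalities follow for small $\epsilon$. As $\epsilon\to0$, the weights tend to one boundedly and in measure for $dx\times\nu\times P_Z$. Dominated convergence gives the last claim. ∎

Put ${\rm pen}(\eta)=\|\eta-1\|^2+\kappa(\eta)$. Both terms are convex with closed sublevel sets, so they are weakly lower semicontinuous. The first is strictly convex and coercive. Hence pen has a unique minimizer $\eta^\dagger$ over $\{\eta\in\mathcal E:\mathcal D(f\eta)=1\}$.

Replacing $\eta_0$ by $\eta^\dagger$ leaves the law of $O$, the map $\mathcal D$ and the space $\Lambda_1$ unchanged. By (C3)(b), it also leaves $S_{\rm eff}$ unchanged. The hypotheses and conclusion of Theorem 1 are thus unaffected, and **from now on we take $\eta_0=\eta^\dagger$.**

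**Lemma A.3.** *(i) $\|\tilde\eta-\eta_0\|=o_p(1)$ and $\kappa(\tilde\eta)\le{\rm pen}(\eta_0)+o_p(1)$. (ii) If $\beta_n=\beta_0+O(n^{-1/2})$, then $\rho_n(\beta_n)=O_p(1)$. (iii) Any random sequence with $\rho_n(\beta_n)=O_p(1)$ converges to $\beta_0$ in probability.*

*Proof.* By Proposition 2, the population version of $D_n$ is
$$
D(\beta,\eta)=\sum_k2^{-k}|\langle\psi^{(k)},V_q(f_\beta\eta-q)\rangle|.
$$
The $\psi^{(k)}$ span a dense subspace of $\mathcal V$. So $D=0$ exactly when $\mathcal D(f_\beta\eta)=1$. On $F_L=\Omega\times\{{\rm pen}\le L\}$, which is sequentially compact with the weak topology for $\eta$, the function $D$ is continuous.

For fixed $\beta$ and $k$, the empirical moment is affine in $\eta$, and its linear part is an average of independent elements of $\mathcal H$. Lemma A.1 bounds the second moments uniformly in $k$, because $N(O,\psi^{(k)})\le N\{O,(1,1)\}$. Thus $E\sup_{{\rm pen}\le L}|D_n-D|=O(n_0^{-1/2})$ for each $\beta$. Both functions are Lipschitz in $\beta$ on $F_L$, with constant $O_p(1)$. Therefore
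$$
\sup_{F_L}|D_n-D|=o_p(1),\qquad R_n(\beta_n,\eta_0)={\rm pen}(\eta_0)+o_p(1)
$$
whenever $\beta_n=\beta_0+O(n^{-1/2})$. This proves (ii). By compactness and (C3)(a), $D$ is bounded away from zero on $F_L\cap\{|\beta-\beta_0|\ge\epsilon\}$, which proves (iii).

The same displays give ${\rm pen}(\tilde\eta)\le{\rm pen}(\eta_0)+o_p(1)$ and $D(\tilde\beta,\tilde\eta)=o_p(1)$. Consider a nonrandom sequence with these two properties. Every weak limit point has $\beta=\beta_0$ by (C3)(a), and $\eta=\eta_0$ by uniqueness of the minimizer. Both terms of pen are lower semicontinuous, so each converges to its value at $\eta_0$. Weak convergence and convergence of $\|\eta-1\|$ imply norm convergence. This proves (i). ∎

#### A.3.2 Lemma for the Balancing Recursion

Fix a coordinate $j$ and write $\psi^*=\psi_j^*$.

**Lemma A.4.** *Let $\beta_n=\beta_0+O(n^{-1/2})$ and $\eta_n\in\mathcal E$ be nonrandom, with $\|\eta_n-\eta_0\|\to0$ and $\kappa(\eta_n)$ bounded. Run (4) at $\beta_n$ with $\tilde\eta=\eta_n$. There are stopping times $\tau\le n$ and a constant $R$, the latter not depending on the two sequences, such that*
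$$
P(\tau=n,\ \|M_n\|\le Rn^{1/2})\to1,\qquad n^{-1}E\sum_{i\le\tau}\|\psi_i-\psi^*\|^2\to0.
$$

*Proof.* **Step 1: notation and stopping.** Put $r_n=f_{\beta_n}\eta_n$ and
$$
A_nh=V_q(f_{\beta_n}h),\quad B_nh=V_{r_n}(f_{\beta_n}h),\quad s_n=V_{r_n}(\eta_n\partial_jf_{\beta_n}),\quad s=V_q(\eta_0\partial_jf).
$$
Lemmas A.1 and A.2 give $s_n\to s$, $B_nh\to Ah$ for each $h$, and, for large $n$,
$$
\|A_n-A\|\le Kn^{-1/2},\qquad\|B_nh\|\le K\|A_nh\|,\qquad\langle B_nh,A_nh\rangle\ge c\|A_nh\|^2. \tag{A.3}
$$
We keep this value of $c$ for the rest of the proof.

Fix $\epsilon\in(0,1)$ and choose $a^*\in\mathcal H$ with $\|s-Aa^*-\psi^*\|<\epsilon$. Put $d_i=\|A_n(a_i-a^*)\|$. Since $\psi_i=s_n-B_na_i$, for large $n$ we have
$$
\psi_i=\psi^*+e_n-B_n(a_i-a^*),\qquad\|e_n\|\le\epsilon. \tag{A.4}
$$
Define $J_i^*$ by $\langle J_i^*,h\rangle=-m(O_i;\psi^*,fh)$. These are independent and identically distributed, with $\zeta=E\|J_1^*\|^2<\infty$. Lemma A.1 gives
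$$
\|J_i-J_i^*\|\le K\{N(O_i,\psi_i-\psi^*)+n^{-1/2}N(O_i,\psi^*)\}.
$$
Write $E_{i-1}$ for expectation given $O_1,\dots,O_{i-1}$. Then, for large $n$,
$$
\|\psi_i-\psi^*\|^2+E_{i-1}\|J_i-J_i^*\|^2\le K_1(\epsilon^2+d_i^2). \tag{A.5}
$$
The constants $c$, $K$ and $K_1$ do not depend on $\epsilon$. The $o(1)$ terms below may depend on $\epsilon$, but they are nonrandom and uniform in $i$.

Set $R^2=2\zeta+3$ and $\theta=\min\{1,c/(16R^2K_1)\}$. Let $\tau$ be the first $i$ for which
$$
U_i>\theta\qquad\text{or}\qquad n^{-1}\sum_{l\le i}\|J_l\|^2>2\zeta+1,
$$
and let $\tau=n$ if there is none. This time does not depend on $\epsilon$. For $i\le\tau$, put $u_i=U_{i-1}^+$ and $h_i=n^{-1/2}M_{i-1}$. Then $u_i\le\theta$, $a_i=n^{1/2}u_i^2h_i$, and $\|h_i\|\le R$ by (5).

**Step 2: a compactness bound.** Define
$$
\ell(h)=\big(\langle\psi^*,V_q(h\,\partial_lf)\rangle\big)_{l\le p},\qquad\chi(h)=E\langle J_1^*,h\rangle^2.
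$$
Both are weakly sequentially continuous, the second by dominated convergence.

Both also vanish when $Ah=0$. For $\ell$, this follows from (C3)(b) and Proposition 2(ii). For $\chi$, put $g=fh$. Then $V_qg=0$ and $\mathcal Dg=0$ give $\bar g(0,\cdot,Z)=0$ $\nu$-almost everywhere and $\Delta g(W)=\Delta\bar g(W)=0$. Moreover $E\int_0^W|g|\,d\Gamma=E\{\Delta|g(W)|\}=0$. So every term of $m(O;\psi^*,g)$ vanishes.

It follows that there is a finite $L_\epsilon$ such that
$$
u^2|\ell(h)|+u\chi(h)\le\epsilon+L_\epsilon\|A(u^2h)\|^2\qquad(0\le u\le1,\ \|h\|\le R).
$$
Otherwise there would be a sequence on which the bounded left side exceeds $\epsilon$ while $A(u^2h)\to0$. Pass to a subsequence on which $u$ converges and $h$ converges weakly. The limit has $u=0$ or $Ah=0$, so the left side tends to zero, a contradiction.

For $i\le\tau$, (A.3) gives $\|A(u_i^2h_i)\|\le n^{-1/2}(d_i+\|A_na^*\|+KR)$. Hence
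$$
u_i^2|\ell(h_i)|+u_i\chi(h_i)\le\epsilon+o(1)(1+d_i^2). \tag{A.6}
$$

**Step 3: the change in a potential.** Let $\Psi$ vanish on $(-\infty,0]$ and satisfy $\Psi''(u)=2\min(u^+,\theta)$. Then $\Psi'(u)=(u^+)^2$ for $u\le\theta$. Put $\Phi_i=n\Psi(U_i)-\langle a^*,M_i\rangle$. For $i\le\tau$, Taylor's theorem gives
$$
\Phi_i-\Phi_{i-1}\le\langle a_i-a^*,J_i\rangle+nG_i(n^{-1/2}\langle h_i,J_i\rangle),\qquad G_i(t)=t^2\min(\theta,u_i+|t|).
$$

By Proposition 2(i), the first term has conditional mean $\langle\psi_i,A_n(a_i-a^*)\rangle$. Since $\psi^*$ is orthogonal to the range of $A$, expanding $f_{\beta_n}$ gives
$$
\langle\psi^*,A_nh\rangle=(\beta_n-\beta_0)^{\rm T}\ell(h)+O(\|h\|/n).
$$
Together with (A.3) and (A.4), this yields
$$
E_{i-1}\langle a_i-a^*,J_i\rangle\le Ku_i^2|\ell(h_i)|+\epsilon d_i-cd_i^2+o(1).
$$

For the second term, $G_i$ is increasing in $|t|$, so $G_i(t+t')\le G_i(2t)+G_i(2t')\le8G_i(t)+4\theta t'^2$. Apply this to the decomposition $J_i=J_i^*+(J_i-J_i^*)$. By (A.5), the conditional mean of the second term is at most
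$$
8u_i\chi(h_i)+8R^2E\{\|J_1^*\|^2\min(1,Rn^{-1/2}\|J_1^*\|)\}+4\theta R^2K_1(\epsilon^2+d_i^2).
$$
The middle term is $o(1)$, and the last is at most $c(\epsilon^2+d_i^2)/4$. Using (A.6) and $\epsilon d_i\le cd_i^2/4+\epsilon^2/c$, we obtain
$$
E_{i-1}(\Phi_i-\Phi_{i-1})\le-\tfrac c2d_i^2+K\epsilon+o(1)(1+d_i^2)\qquad(i\le\tau). \tag{A.7}
$$

**Step 4: summation.** Let $\bar d=n^{-1}E\sum_{i\le\tau}d_i^2$, which is finite because $\|a_i\|\le Rn^{1/2}$ for $i\le\tau$. By (A.5),
$$
E\|M_\tau\|\le Rn^{1/2}+\Big(E\sum_{i\le\tau}\|J_i\|^2\Big)^{1/2}\le Kn^{1/2}(1+\bar d).
$$
Sum (A.7), take expectations and divide by $n$. This gives
$$
E\Psi(U_\tau)+\tfrac c2\bar d\le K\epsilon+o(1)(1+\bar d).
$$
So the upper limits of $E\Psi(U_\tau)$ and $\bar d$ are at most $K\epsilon$. By (A.5), the same bound holds for
$$
E\Psi(U_\tau)+n^{-1}E\sum_{i\le\tau}\big(\|\psi_i-\psi^*\|^2+\|J_i-J_i^*\|^2\big).
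$$
This quantity does not depend on $\epsilon$, so it tends to zero.

Since $\Psi(\theta)>0$, we get $P(U_\tau>\theta)\to0$. Also
$$
n^{-1}\sum_{i\le\tau}\|J_i\|^2\le2n^{-1}\sum_{i\le n}\|J_i^*\|^2+o_p(1)=2\zeta+o_p(1).
$$
With probability tending to one, neither stopping inequality holds at $\tau$. In that case $\tau=n$, and (5) gives $\|M_n\|\le Rn^{1/2}$. ∎

#### A.3.3 Main Proof of Theorem 1

**Step 1: an expansion at every candidate.** Put $\delta=\tilde\eta-\eta_0$ and $\Xi_j(\beta)=n^{-1}\sum_im(O_i;\psi_{ij},q)$, with the instruments computed at $\beta$. By (C1),
$$
q=f_\beta\tilde\eta-f_\beta\delta-\tilde\eta\,(\beta-\beta_0)^{\rm T}\partial_\beta f_\beta+g,\qquad
\|g\|_{\mathcal G}\le K|\beta-\beta_0|(|\beta-\beta_0|+\|\delta\|).
$$
Linearity of $m$, the definition of $M_{nj}$ and Lemma A.1(ii) give
$$
\begin{aligned}
\Xi(\beta)&=T(\beta)+\hat{\mathcal I}(\beta)(\beta-\beta_0)+{\rm Rem}(\beta),\\
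|{\rm Rem}(\beta)|&\le n^{-1}\|M(\beta)\|\|\delta\|+K\mathcal N(\beta)^{1/2}|\beta-\beta_0|(|\beta-\beta_0|+\|\delta\|).
\end{aligned}\tag{A.8}
$$

**Step 2: candidates near $\beta_0$.** Let $\beta_n=\beta_0+O(n^{-1/2})$ be nonrandom. By Lemma A.3, there are $\epsilon_n\to0$ such that $\|\delta\|\le\epsilon_n$ and $\kappa(\tilde\eta)\le{\rm pen}(\eta_0)+1$ with probability tending to one. Lemma A.4 holds along every sequence satisfying these bounds, and hence uniformly over them. We may therefore apply it conditionally on the reserved observations.

Lemmas A.1 and A.4 give $\|M(\beta_n)\|=O_p(n^{1/2})$ and $n^{-1}\sum_iN(O_i,\psi_{ij}-\psi_j^*)^2=o_p(1)$. Thus $\mathcal N(\beta_n)=O_p(1)$. By the law of large numbers and Proposition 2,
$$
\hat{\mathcal I}_{jl}(\beta_n)=-E\,m(O;\psi_j^*,\eta_0\partial_lf)+o_p(1)=\mathcal I_{jl}+o_p(1).
$$
The sum $\sum_{i\le\tau}m(O_i;\psi_{ij}-\psi_j^*,q)$ is a stopped martingale with second moment $o(n)$. So $\Xi(\beta_n)=n^{-1}\sum_iS_{\rm eff}(O_i)+o_p(n^{-1/2})$. Since ${\rm Rem}(\beta_n)=o_p(n^{-1/2})$, (A.8) gives $T(\beta_n)=O_p(n^{-1/2})$ and
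$$
\beta_n+\hat{\mathcal I}(\beta_n)^{-1}T(\beta_n)-\beta_0=\mathcal I^{-1}n^{-1}\sum_iS_{\rm eff}(O_i)+o_p(n^{-1/2}). \tag{A.9}
$$
With Lemma A.3(ii), we also have $Q(\beta_n)=O_p(1)$.

**Step 3: the selected candidate is near $\beta_0$.** Applying Step 2 to a grid point nearest $\beta_0$ shows that $Q(\check\beta)=O_p(1)$. Lemma A.3(iii) then gives $\check\beta\to\beta_0$ in probability.

Fix $L\ge1$ and write $t(\beta)=n^{1/2}|\beta-\beta_0|$. On $\{Q(\check\beta)\le L\}$, apart from an event of vanishing probability, (A.8) implies
$$
t(\check\beta)/L\le n^{1/2}|\Xi(\check\beta)|+2L+t(\check\beta)/(2L).
$$
If also $t(\check\beta)>t_0\ge8L^2$, then $n^{1/2}|\Xi(\check\beta)|\ge t(\check\beta)/(4L)$.

At any fixed grid point, $\psi_{ij}$ depends only on the reserved observations and $O_1,\dots,O_{i-1}$. Iterating Lemma A.1(iii) and optimizing over $\lambda$ gives
$$
P\{n^{1/2}|\Xi(\beta)|\ge x,\ \mathcal N(\beta)\le L\}\le2p\exp(-cx^2/L).
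$$
This bound needs no stability of the recursion at $\beta$. A union bound over the grid yields
$$
P\{t(\check\beta)>t_0\}\le P\{Q(\check\beta)>L\}+o(1)+2p\sum_{\beta:\,t(\beta)>t_0}\exp\{-c\,t(\beta)^2/L^3\}.
$$
The last sum tends to zero as $t_0\to\infty$, uniformly in $n$. Choosing $L$ and then $t_0$ large proves $\check\beta-\beta_0=O_p(n^{-1/2})$.

**Step 4: conclusion.** For each $t_0$, the number of grid points with $t(\beta)\le t_0$ is bounded in $n$. So (A.9) and the convergence of $\hat{\mathcal I}$ hold simultaneously at these points. By Step 3, they hold at $\check\beta$. The central limit theorem completes the proof. ∎

### A.4 Proof of Theorem 2

For $s>d/2$, we have $\xi\in\mathcal X$, and $C^s([0,1]^d)$ embeds in each Sobolev space of smaller order. Proposition 1(i) and Theorem 1 apply with $\Omega=[-1/2,1/2]$, for any law of $Z$.

Now let $s<d/2$. We use correlated random signs as in Robins et al. (2009), together with a Baire category argument to obtain a fixed distribution. Failure at fixed distributions was shown for other functionals by Ritov and Bickel (1990).

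**The law of $Z$.** Starting from $[0,1]$, remove at stage $k\ge1$ the open middle fraction $(k+1)^{-2}$ of each remaining interval. The limit set has measure $1/2$. Let $Z$ be uniform on its $d$th power. At stage $k$ there are $2^{dk}$ cubes of equal probability, separated by at least $2^{-k}(k+1)^{-2}$.

For any assignment $\sigma$ of signs to these cubes, a sum of disjoint smooth cutoff functions gives a function $\varphi_\sigma$ equal to the assigned sign on each cube. It satisfies $|\varphi_\sigma|\le1$ and $\|\varphi_\sigma\|_{C^s}\le K(2^kk^2)^s$.

**Reduction to a ball.** In model (6), given $Z$, the uncensored observations have subdensity $\pi f_\beta\eta$. The censored ones have subdensity $(1-\pi)(1+\beta\vartheta y)$. Both are bounded below and Lipschitz in $(\beta,\vartheta,\pi)$.

Suppose that $\hat\beta_n$ is $n^{1/2}$-consistent throughout $\Theta_s$. For integers $L$, let $\Theta_{s,L}$ be the set of parameters at which
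$$
P(n^{1/2}|\hat\beta_n-\beta|>L)\le1/4\qquad\text{for all }n\ge L.
$$
These sets cover $\Theta_s$. They are relatively closed, by continuity in total variation and Fatou's lemma. Since $\Theta_s$ is open in a Banach space, Baire's theorem shows that some $\Theta_{s,L}$ contains a ball. Call its center $(\beta,\vartheta,\pi)$.

**Two mixtures in the ball.** Fix $t\in(s,d/2)$ and a small $\gamma>0$. Put $\epsilon=2^{-kt}$, $\beta'=\beta+\gamma\epsilon$ and $\vartheta'=\beta\vartheta/\beta'$. Because $\xi=\pm1$, there are functions $\alpha_0,\alpha_1$ of $(y,z)$ with
$$
f_{\beta'}(1+\vartheta'\xi)/f_\beta=\alpha_0+\alpha_1\xi,\qquad\alpha_0=1+O(\gamma\epsilon),\qquad\alpha_1=\vartheta+O(\gamma\epsilon).
$$
Put $\pi'=\pi/\alpha_0$ and $w=\pi(\alpha_1/\alpha_0-\vartheta)/\epsilon=O(\gamma)$. For small $\gamma$ and large $k$, both
$$
(\beta,\ \vartheta+\epsilon\varphi_\sigma,\ \pi+w\varphi_\sigma)\qquad\text{and}\qquad(\beta',\ \vartheta',\ \pi'+w\varphi_\sigma)
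$$
lie in the ball for every $\sigma$. Mix each family over independent uniform signs.

For one observation, the first mixture has uncensored subdensity
$$
f_\beta\{\pi(1+\vartheta\xi)+\epsilon w\xi\}=\pi'f_{\beta'}(1+\vartheta'\xi),
$$
which equals that of the second. The marginal laws of $Y$ given $Z$ also agree, since $\beta\vartheta=\beta'\vartheta'$. Hence the two mixtures agree for one observation.

Given $Z_1,\dots,Z_n$, each mixture is a product over cubes. A cube containing one observation contributes nothing to the squared Hellinger distance. For a fixed sign, the two densities differ by $O(\epsilon)$. By joint convexity, a cube containing $l\ge2$ observations therefore contributes at most $Kl\epsilon^2$. The expected number of observations that share a cube is at most $n^22^{-dk}$. So the squared Hellinger distance between the mixtures is at most $K\epsilon^2n^22^{-dk}$.

Take $n=\lfloor2^{dk/2}/(k\epsilon)\rfloor$. The distance then tends to zero, while $n\epsilon^2\sim2^{k(d/2-t)}/k\to\infty$. For large $k$, the events $\{n^{1/2}|\hat\beta_n-\beta|\le L\}$ and $\{n^{1/2}|\hat\beta_n-\beta'|\le L\}$ are disjoint. Each has probability at least $3/4$ under its own mixture, which contradicts the vanishing distance. ∎
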